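# Gradient complexity of convex quantum Boltzmann machine learning with visible and hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Boltzmann machines are trained using the gradient of the relative entropy between a target state and the state of the visible units. Wilde recently showed how to estimate this gradient when hidden units are present. We determine how many such estimates are needed in a basic case in which training is convex: the trainable terms select an arbitrary $m$-dimensional prior, and the rest of the machine is frozen. For classical visible units, $O(\ln m)$ gradients are known to give constant error. For quantum visible units, we prove that the optimal number is $m^{1/2}$ for a quantum prior and $m^{1/3}$ for a classical prior, up to logarithmic factors. The upper bounds depend on neither the visible dimension nor the smallest eigenvalue of the model state. The lower bounds hold for all randomized algorithms and depend only logarithmically on the precision of the gradients. Both exponents persist for the Petz–Tsallis relative entropies.

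## 1 Introduction

### 1.1 Background and motivation

A quantum Boltzmann machine [AAR+18, KW17] models a target state $\rho$ by the visible marginal $\sigma_v(\theta)$ of a thermal state, and training minimizes $D(\rho\|\sigma_v(\theta))$. Without hidden units, this problem is convex and its complexity has been analyzed [CB24]. For machines with hidden units, Wilde [Wil25] derived the gradient and a quantum algorithm that estimates it. This leaves the question of how many gradients training consumes.

In general, local minima obscure that question. They disappear when one trains only the *prior* of the machine, so that the task becomes

$$\inf_\tau D(\rho\|\mathcal N(\tau)),\tag{1.1}$$

where $\mathcal N$ is a fixed channel and $\tau$ is an $m$-dimensional distribution or quantum state. For example, training the biases of all $m$ configurations of a classical hidden layer amounts to fitting the weights of a mixture.

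With classical visible units, this task is very easy. The expectation–maximization (EM) update for mixture weights [Cov84] has error at most $(\ln m)/n$ after $n$ steps, for all data [Zha22]. A matrix version has the same rate for a quantum prior [LCL21]; see [Zha22, CL26] for general frameworks. In the quantum–classical gradient of [Wil25, Section 4.3], the posterior probabilities used by EM are replaced by the outcome probabilities of a twirled pretty good measurement. It is therefore natural to ask whether the logarithmic rate survives when the visible units are quantum.

The closest guarantee for quantum outputs that we know of is due to He, Saunderson, and Fawzi [HSF23], who minimize relative entropy in its second argument using a log-determinant Bregman method. Such a bound scales with the log-determinant divergence from the starting point to a nearly optimal point. This is of order $m$ when the optimum has low rank.

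### 1.2 Summary of contributions

The logarithmic rate does not survive. For constant error and inverse-polynomial gradient precision, the number of gradients needed is as follows.

| | classical prior | quantum prior |
|---|---|---|
| classical visible units (known) | $O(\ln m)$ | $O(\ln m)$ |
| quantum visible units (this paper) | $\tilde\Theta(m^{1/3})$ | $\tilde\Theta(m^{1/2})$ |

Thus a cost that is linear in the number of bits or qubits of the prior becomes exponential, although the problem remains convex. We count gradient evaluations only. The cost of one evaluation in [Wil25] still depends on the inverse smallest eigenvalue $\kappa$ of $\sigma_v(\theta)$, but our number of evaluations does not.

The algorithm combines matrix multiplicative weights [AK07] with the width reduction of Christiano et al. [CKM+11]. The exponent $1/3$ is familiar from width reduction for $\ell_1$ regression [CMMP13, EV19], and Section 4.1 transfers that idea to relative entropy. Width reduction needs iterates that increase, which fails for a quantum prior because the exponential is not operator monotone. We repair this by querying an increasing envelope of the iterates. It is built by a dyadic argument of Rademacher–Menshov type (see [DJ04] for noncommutative versions).

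The lower bounds start from the observation that $\langle0|\ln\sigma|0\rangle$ can imitate the logarithm of a Schur complement. For a quantum prior, we then use the Wishart conditioning argument of [BHSW20]. For a classical prior, we use a hidden chain in the tradition of [NY83].

### 1.3 Paper organization

- Section 2 defines the models and states two lemmas.
- Section 3 treats quantum priors, and Section 4 treats classical priors.
- Section 5 reviews the case of classical visible units.
- Section 6 extends the results to Petz–Tsallis relative entropies, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|z\|_H^2:=z^\dagger Hz$. The adjoint of a map $\mathcal N$ is $\mathcal N^\dagger$, and $D\ln(\sigma)[\cdot]$ is the Fréchet derivative of the logarithm at $\sigma$. Throughout, $m\ge2$ and $\varepsilon,\delta\in(0,1]$.

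### 2.2 Machines with a trainable prior

*Quantum prior.* Let $U$ be a unitary from $\mathbb C^m\otimes\mathbb C^{m'}$ to the joint space of the visible and hidden units, and let

$$G(\theta)=U\Big(\sum_j\theta_jB_j\otimes I+I\otimes G_0\Big)U^\dagger,\tag{2.1}$$

where $(B_j)_j$ is an orthonormal basis of the Hermitian $m\times m$ matrices. If $\tau$ and $\gamma$ are the thermal states of $\sum_j\theta_jB_j$ and $G_0$, then

$$\sigma_v(\theta)=\mathcal N(\tau):=\operatorname{Tr}_h[U(\tau\otimes\gamma)U^\dagger].$$

Every channel with a positive definite Choi operator arises in this way. Indeed, it can be written as $(1-\beta)\mathcal N'+\beta\operatorname{Tr}[\cdot]I/d$ for a channel $\mathcal N'$ and some $\beta\in(0,1)$. Let $U$ dilate $\mathcal N'$ using one ancilla, and then apply to the output a Heisenberg–Weyl operator controlled on a second ancilla (the identity for $|0\rangle$). Take $\gamma=(1-\beta)|00\rangle\langle00|+\beta I/m'$.

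*Classical prior.* Here

$$G(\theta)=\sum_{x=1}^m(G_v^x+\theta_xI)\otimes|x\rangle\langle x|_h,\tag{2.2}$$

which is a quantum–classical machine in the sense of [Wil25, Section 4]. Then $\sigma_v(\theta)=\mathcal N(\tau):=\sum_xp_x\sigma^x$, where $\tau=\operatorname{diag}(p)$, $p_x\propto e^{-\theta_x}\operatorname{Tr}e^{-G_v^x}$, and $\sigma^x$ is the thermal state of $G_v^x$. Any full-rank states $\sigma^x$ can occur. In this model, all $m\times m$ matrices below are diagonal and $B_x=|x\rangle\langle x|$.

In both models, $\tau$ ranges over all full-rank states. An *instance* is a pair $(\mathcal N,\rho)$. For $\tau>0$, not necessarily normalized, define

$$f(\tau):=\operatorname{Tr}[\rho\ln\mathcal N(\tau)],\qquad X(\tau):=\nabla f(\tau)=\mathcal N^\dagger\big(D\ln(\mathcal N(\tau))[\rho]\big).\tag{2.3}$$

Solving (1.1) means maximizing $f$ over states. Let $f^\star$ be the supremum, and call a state *$\varepsilon$-optimal* if $f(\tau)\ge f^\star-\varepsilon$. By Duhamel's formula, the gradient computed in [Wil25] equals

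$$\partial_{\theta_j}D(\rho\|\sigma_v(\theta))=\operatorname{Tr}\Big[B_j\Big(\int_0^1\tau^tX(\tau)\tau^{1-t}\,dt-\tau\Big)\Big].\tag{2.4}$$

Thus $X(\tau)$ determines that gradient. Conversely, knowing the gradient to Euclidean error $\delta\lambda_{\min}(\tau)$ determines $X(\tau)$ to error $\delta$.

A *$\delta$-oracle* receives a full-rank state $\tau$ and returns a *valid answer*: a number $\tilde f$ and a Hermitian matrix $\tilde X$ with $|\tilde f-f(\tau)|\le\delta$ and $\|\tilde X-X(\tau)\|\le\delta$. The errors are otherwise arbitrary and may depend on earlier calls. An algorithm has unlimited computing power but accesses the instance only through the oracle. It is *successful* if, for every instance and every $\delta$-oracle, it outputs a full-rank $1$-optimal state with probability at least $1/3$. Our lower bounds hold even for this weak goal.

### 2.3 Properties of the objective function

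The first lemma drives the upper bounds. The operator concavity in its proof is classical [And79], and Yu [Yu10] exploited it in optimal design.

**Lemma 1.** *The function $f$ is increasing and concave, $f(s\tau)=f(\tau)+\ln s$ for $s>0$, and $S\mapsto f(S^{-1})$ is convex. Consequently, $X=X(\tau)$ satisfies $X\ge0$, $\operatorname{Tr}[X\tau]=1$, and $X(s\tau)=X/s$, and for all $\tau'>0$,*

$$-\ln\operatorname{Tr}[\tau X\tau\,\tau'^{-1}]\le f(\tau')-f(\tau)\le\ln\operatorname{Tr}[X\tau'].\tag{2.5}$$

*Proof.* The scaling identity is immediate, and $f$ is increasing and concave because $\ln$ is operator monotone and operator concave. If $\mathcal N$ has Kraus operators $K_i$, then

$$y^\dagger\mathcal N(S^{-1})^{-1}y=\min\Big\{\sum_iz_i^\dagger Sz_i:\ \sum_iK_iz_i=y\Big\}.\tag{2.6}$$

Hence $S\mapsto\mathcal N(S^{-1})^{-1}$ is operator concave, and $f(S^{-1})=-\operatorname{Tr}[\rho\ln(\mathcal N(S^{-1})^{-1})]$ is convex. The properties of $X$ follow by differentiation. The tangent inequalities for the two functions give

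$$1-s^{-1}\operatorname{Tr}[\tau X\tau\,\tau'^{-1}]\le f(\tau')+\ln s-f(\tau)\le s\operatorname{Tr}[X\tau']-1.$$

Optimizing each over $s$ proves (2.5). ∎

The second lemma drives the lower bounds. Let $\mathcal C(\tau)=\operatorname{Tr}[\tau]I+\mathcal C_0(\tau)$, where $\mathcal C_0$ is a completely positive map into the matrices on $\mathbb C^d$, with coordinates $0,\dots,d-1$. Suppose that $\operatorname{Tr}\mathcal C(\tau)\le\Gamma$ for all states, and set

$$c(\tau):=\min_{\phi:\,\phi_0=1}\phi^\dagger\mathcal C(\tau)\phi,\qquad\zeta:=\frac{\delta}{8\Gamma^2}.$$

If $\phi$ is the minimizer and $\tilde\phi_0=1$, then

$$\tilde c:=\tilde\phi^\dagger\mathcal C(\tau)\tilde\phi=c(\tau)+\|\tilde\phi-\phi\|^2_{\mathcal C(\tau)}.\tag{2.7}$$

**Lemma 2.** *In either model, there is an instance with a pure target, visible dimension $d+1$, and $\kappa=O(\Gamma^{11}/\delta^2)$ at every prior, such that the following hold for all full-rank states $\tau$.*

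*(a) If $c(\tau)\le\frac13\max c$, the maximum being over all states, then $\tau$ is not $1$-optimal.*

*(b) If $\tilde c\le c(\tau)+\zeta^2$, then*

$$\big(f_0+\ln\tilde c,\ \ \mathcal C^\dagger(\tilde\phi\tilde\phi^\dagger)/\tilde c\big)\tag{2.8}$$

*is a valid answer at $\tau$. The constant $f_0$ depends only on $\Gamma$ and $\delta$.*

*Proof.* See Appendix A. ∎

## 3 Training quantum Boltzmann machines with a quantum prior

### 3.1 Algorithm and upper bound

The algorithm has an exponent $a\in\{1,\frac12\}$. We use $a=1$ here and $a=\frac12$ in Section 4. When the gradient is small in norm, the algorithm takes a multiplicative-weights step. When it is large, the algorithm adds a little weight in the offending direction.

**Algorithm 3.** Set $\eta=\varepsilon/14$, $\lambda=\ln(m/\eta)$, and

$$R=16\lambda\Big(\frac m{\eta^2}\Big)^{\frac1{1+a}},\quad\mu=\frac\eta{R^a},\quad n=\Big\lceil\frac{\lambda}{\mu\eta}\Big\rceil,\quad\ell=\lceil\log_2n\rceil,\quad k=\Big\lceil\frac{\eta^2}{8\mu\ell^2}\Big\rceil.$$

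Let $A_0=0$, and write $F_t=e^{A_t/2}$ and $Z_t=\operatorname{Tr}e^{A_t}$. For $t=0,\dots,n-1$:

1. If $k$ divides $t$, start a new *phase*: set $t_0=t$ and $\nu=(\eta/m)I$.
2. Set
$$E_t=(1+\eta)F_{t_0}^2+\frac{2\ell}\eta\sum_{[i,j]}(F_j-F_i)^2,$$
summing over all dyadic intervals $[i,j]=t_0+[h2^g,(h+1)2^g]$ contained in $[t_0,t]$, with integers $g,h\ge0$.
3. Set $\tau=E_t/Z_{t_0}+\nu$. Call the oracle at $\tau/\operatorname{Tr}\tau$, and set $Y=\tilde X/\operatorname{Tr}\tau+\eta I$.
4. If $\|Y\|>R$, perform a *boost*: add $(\eta/m)uu^\dagger$ to $\nu$, where $u$ is a top unit eigenvector of $Y$ (a coordinate vector for a classical prior). Then return to Step 3.
5. Otherwise, set $\tau_t=\tau$ and $A_{t+1}=A_t+\mu Y^a$.

Output $\sum_t\tau_t/\sum_t\operatorname{Tr}\tau_t$.

**Theorem 4.** *For a quantum prior and $\delta\le\varepsilon/14$, Algorithm 3 with $a=1$ outputs an $\varepsilon$-optimal state after*

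$$O\big(m^{1/2}\varepsilon^{-3}\ln^3(m/\varepsilon)\big)$$

*oracle calls. This holds for every $\rho$ and every channel with $\mathcal N(I)>0$.*

We first show that $E_t$ is an inexpensive envelope of the weights $e^{A_t}$.

**Lemma 5.** *Suppose that $A_{t_0}\le\dots\le A_t$ belong to one phase. Then $E_{t_0}\le\dots\le E_t$, $E_t\ge e^{A_t}$, and*

$$\operatorname{Tr}E_t\le(1+\eta)Z_{t_0}+\frac{2\ell^2}\eta(Z_t-Z_{t_0}).$$

*Proof.* The sequence $E_t$ increases because its sum only gains terms. Since $t-t_0<2^\ell$, binary expansion writes $F_t-F_{t_0}$ as a sum of at most $\ell$ dyadic increments $\Delta$. By the Cauchy–Schwarz inequality,

$$F_t^2\le(1+\eta)F_{t_0}^2+(1+\eta^{-1})\,\ell\sum\Delta^2\le E_t.$$

For $i\le j$, the Golden–Thompson inequality gives $\operatorname{Tr}[F_iF_j]\ge\operatorname{Tr}e^{(A_i+A_j)/2}\ge Z_i$. Therefore

$$\operatorname{Tr}[(F_j-F_i)^2]\le Z_j-Z_i.$$

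These bounds telescope over the intervals of any one length, and there are at most $\ell$ lengths. ∎

**Proposition 6.** *Let $\delta\le\varepsilon/14$, and let $\tau^\star$ be a state such that*

$$f(\tau^\star)-f(\tau)\le\frac1a\ln\operatorname{Tr}[\tau^\star X(\tau)^a]\qquad\text{for all }\tau>0.\tag{3.1}$$

*Then Algorithm 3 makes $O\big((m/\eta^2)^{a/(1+a)}\lambda^3/\eta^2\big)$ calls and outputs a state with $f\ge f(\tau^\star)-\varepsilon$.*

*Proof.* *Growth of $Z_t$.* Let $\omega_t=e^{A_t}/Z_t$. Inductively, the $A_t$ increase, so Lemma 5 gives $\tau\ge\omega_t$ in Step 3. In particular, $\operatorname{Tr}\tau\ge1$, and hence

$$X(\tau)\le Y\le X(\tau)+2\eta I,\qquad\operatorname{Tr}[\omega_tY]\le\operatorname{Tr}[\tau X(\tau)]+2\eta=1+2\eta.$$

Thus $Y\ge0$, which closes the induction. Jensen's inequality gives $\operatorname{Tr}[\omega_tY^a]\le1+2\eta$. In Step 5 we have $0\le\mu Y^a\le\eta I$, so $e^{\mu Y^a}\le I+(1+\eta)\mu Y^a$. The Golden–Thompson inequality now yields

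$$Z_{t+1}\le Z_t\,e^{\mu(1+4\eta)}.\tag{3.2}$$

Within a phase, $\mu(t-t_0)\le\eta^2/(8\ell^2)$, and so $Z_t/Z_{t_0}-1\le\eta^2/(2\ell^2)$. By Lemma 5, $\operatorname{Tr}E_t/Z_{t_0}\le1+2\eta$.

*Number of boosts.* Put $s=\eta/m$, so that $\tau\ge sI$ at all times. A boost replaces $\tau$ by $\tau'=\tau+suu^\dagger$, where $u^\dagger Xu\ge R-2\eta\ge R/2$. By the Sherman–Morrison formula,

$$\operatorname{Tr}[\tau X\tau\,\tau'^{-1}]=1-\frac{s\,u^\dagger Xu}{1+s\,u^\dagger\tau^{-1}u}\le1-\frac{sR}4.$$

By (2.5), each boost therefore raises $f(\tau)$ by at least $sR/4$. No other change within a phase lowers $f(\tau)$, because $E_t$ increases.

At the start of a phase, $f(\tau)\ge f(sI)\ge f^\star-\lambda$. After $j$ boosts in that phase, $f(\tau)\le f^\star+\ln\operatorname{Tr}\tau\le f^\star+3\eta+js$. Hence $jsR/4\le2\lambda+js$, and since $R\ge8$,

$$js\le16\lambda/R\le\eta.$$

It follows that $\operatorname{Tr}\tau\le1+4\eta$ throughout. It also follows that each phase has at most $\eta J$ boosts, where $J=(m/\eta^2)^{a/(1+a)}$. There are $\lceil n/k\rceil=O(\lambda\ell^2/\eta^3)$ phases, $\ell=O(\lambda)$, and $n=O(J\lambda^2/\eta^2)$. This gives the stated number of calls.

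*Accuracy.* By operator monotonicity of $x^a$ and (3.1), the matrix $Y$ accepted at time $t$ satisfies $\operatorname{Tr}[\tau^\star Y^a]\ge1+a(f(\tau^\star)-f(\tau_t))$. Combining this with (3.2),

$$\mu\sum_t\big[1+a(f(\tau^\star)-f(\tau_t))\big]\le\operatorname{Tr}[\tau^\star A_n]\le\ln Z_n\le\ln m+n\mu(1+4\eta).$$

Since $n\mu\ge\lambda/\eta$, the average of the $f(\tau_t)$ is at least $f(\tau^\star)-5\eta/a\ge f(\tau^\star)-10\eta$. By concavity, the same bound holds for $f(\frac1n\sum_t\tau_t)$. Normalization costs at most a further $4\eta$. ∎

*Proof of Theorem 4.* By (2.5), condition (3.1) holds with $a=1$ for every full-rank state $\tau^\star$. Apply Proposition 6 and take the supremum over $\tau^\star$. ∎

Every queried state is at least $\frac\eta{2m}I$. It thus suffices to estimate the gradient (2.4) to Euclidean error $\eta^2/(2m)$.

### 3.2 Lower bound

**Theorem 7.** *For a quantum prior, every successful algorithm that makes at most $k$ calls to a $\delta$-oracle has*

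$$k+1=\Omega\Big(\frac{m^{1/2}}{\ln(m/\delta)}\Big).$$

*This holds already for pure targets, visible dimension $m+2$, and $\kappa\le(m/\delta)^{O(1)}$.*

Let $W$ be an $m\times m$ matrix of independent standard complex Gaussians. Set $M=WW^\dagger$ and $b=\sqrt m\,e_1$. We will simulate each oracle call with a few products of $M$ with vectors, using the following facts.

**Lemma 8.** *Let $m$ be large and $1\le N\le m/2$. Let $w_1,\dots,w_N$ be orthonormal vectors, each chosen as a function of the earlier products $Mw_j$ and of randomness independent of $W$.*

*(a) Fix $0\le i\le N$ and a full-rank state $\tau$ determined by the first $i$ products and the randomness. There is a matrix $P>0$, determined by the same data, such that $10^{-7}P\le\tau^{-1}+M\le P$ with probability $1-e^{-\Omega(m)}$. Also, $\|M\|\le18m$ with probability $1-e^{-\Omega(m)}$.*

*(b) With probability at least $0.9$, every $u$ in the span of $w_1,\dots,w_N$ satisfies $2\operatorname{Re}(b^\dagger u)-u^\dagger Mu\le20N$.*

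*(c) With probability at least $0.9$, some unit vector $y$ satisfies $|b^\dagger y|^2/(1+y^\dagger My)\ge\sqrt m/220$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 7.* We may assume that $m$ is large. Let $K=(b\ \ W)$ and $\mathcal C_0(\tau)=K^\dagger\tau K$. When $\|M\|\le18m$, Lemma 2 applies with $\Gamma=21m$ and defines our instance. For a state $\tau$,

$$c(\tau)=1+\min_z\big\{\|z\|^2+(b+Wz)^\dagger\tau(b+Wz)\big\}.$$

In particular, $c(yy^\dagger)=1+|b^\dagger y|^2/(1+y^\dagger My)$ for unit $y$. By Lemma 8(c), with probability at least $0.9$,

$$\max c\ge\sqrt m/220.\tag{3.3}$$

For full-rank $\tau$, put $H=\tau^{-1}+M$ and $u=H^{-1}b$. The minimizer is then $\phi=(1,-W^\dagger u)$, and $c(\tau)=1+\|u\|_H^2\le1+m$.

*Simulating a call.* Given $\tau$, take $P$ from Lemma 8(a) and iterate

$$u_0=0,\qquad u_{j+1}=u_j+P^{-1}(b-Hu_j).$$

If $10^{-7}P\le H\le P$, each step multiplies $\|u_j-u\|_H$ by at most $1-10^{-7}$. For a fixed $L=O(\ln(m/\delta))$, the vector $\tilde u=u_L$ then satisfies $\Gamma\|\tilde u-u\|_H^2\le\zeta^2$.

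Set $\tilde\phi=(1,-W^\dagger\tilde u)$. By (2.7),

$$\tilde c-c(\tau)\le\Gamma\|W^\dagger(\tilde u-u)\|^2\le\zeta^2,$$

so the answer (2.8) is valid. It can be computed from $\tilde u$ and $M\tilde u$ alone, because

$$\mathcal C^\dagger(\tilde\phi\tilde\phi^\dagger)=(1+\tilde u^\dagger M\tilde u)I+(b-M\tilde u)(b-M\tilde u)^\dagger$$

and $\tilde c=\operatorname{Tr}[\tau\,\mathcal C^\dagger(\tilde\phi\tilde\phi^\dagger)]$. The simulation needs the products $Mu_1,\dots,Mu_L$. We obtain each from exactly one new orthonormal vector $w_i$, by orthogonalizing $u_j$ against the earlier ones (or choosing any new direction if $u_j$ is already in their span).

*Bounding the output.* Run the algorithm on the simulated answers, and process its output $\tau$ as one more call. This uses $N=(k+1)L$ products. Suppose that $N\le\sqrt m/15000$. With probability at least $0.8-me^{-\Omega(m)}>2/3$, all the events of Lemma 8 occur, including (a) at every call. For the output, we then have

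$$c(\tau)-1-\|\tilde u-u\|_H^2=2\operatorname{Re}(b^\dagger\tilde u)-\tilde u^\dagger H\tilde u\le20N.$$

Hence $c(\tau)\le22N\le\frac13\max c$ by (3.3), and $\tau$ is not $1$-optimal.

Finally, consider the $\delta$-oracle that gives the simulated answer when it is valid and the exact answer otherwise. On the event above, it produces the same run. Averaging over $W$ yields an instance on which the algorithm fails with probability greater than $2/3$. A successful algorithm must therefore have $(k+1)L>\sqrt m/15000$. ∎

## 4 Training quantum–classical Boltzmann machines

For the model (2.2), write $X=\operatorname{diag}(X_x)$. Each $X_x$ is positive because $\sigma^x>0$. The numbers $p_xX_x$ are the outcome probabilities of the measurement in [Wil25, Section 4.3], so the direct analogue of EM is $p_x\leftarrow p_xX_x$. By the left inequality in (2.5), this update never increases the relative entropy, a fact that also falls under the theory of [Yu10]. Theorem 10 shows that it nevertheless cannot have the classical rate.

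### 4.1 Algorithm and upper bound

**Theorem 9.** *For a classical prior and $\delta\le\varepsilon/14$, Algorithm 3 with $a=\frac12$ outputs an $\varepsilon$-optimal distribution after*

$$O\big(m^{1/3}\varepsilon^{-8/3}\ln^3(m/\varepsilon)\big)$$

*oracle calls.*

*Proof.* Since all $\sigma^x>0$, the function $f$ is smooth on the closed simplex. Let $p^\star$ be a maximizer. Then $X_x(p^\star)$ is constant on the support of $p^\star$, and this constant is one because $\sum_xp_x^\star X_x(p^\star)=1$.

Apply the left inequality of (2.5) at $p^\star$, where it holds by continuity, and the right inequality at $p$. For all $p'>0$, this gives

$$f(p^\star)-f(p)\le\ln\sum_x\frac{(p_x^\star)^2}{p'_x}+\ln\sum_xp'_xX_x(p).$$

Letting $p'_x$ decrease to $p_x^\star/\sqrt{X_x(p)}$ gives (3.1) with $a=\frac12$. Now apply Proposition 6. ∎

### 4.2 Lower bound

This lower bound also allows calls to be made in parallel.

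**Theorem 10.** *For a classical prior, every successful algorithm that makes $k$ rounds of at most $Q$ simultaneous calls to a $\delta$-oracle has*

$$k+1=\Omega\Big(\frac{m^{1/3}}{\ln(mQ/\delta)}\Big).$$

*This holds already for pure targets, visible dimension $O(m^{1/3})$, and $\kappa\le(m/\delta)^{O(1)}$.*

*Proof.* Let $m$ be large, $T=\lfloor(m/48)^{1/3}\rfloor$, and $K=6T^3\le m/8$. Draw $x_1,\dots,x_T$ independently and uniformly from $\{1,\dots,m\}$. For $\phi\in\mathbb C^T$, with the convention $\phi_T=0$, define

$$\phi^\dagger\mathcal C_0(p)\phi=K\sum_{t=1}^Tp_{x_t}|\phi_{t-1}-\phi_t|^2.$$

Apply Lemma 2 with $\Gamma=m^2$. The quantity $c(p)$ is the conductance of a ladder network whose $t$-th link has conductance $Kp_{x_t}$.

Call link $t$ *light* for $p$ if $Kp_{x_t}\le1$. Fewer than $K$ entries of $p$ exceed $1/K$, so a link that is independent of $p$ is light with probability at least $7/8$.

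The empirical distribution of $x_1,\dots,x_T$ has $c\ge K/T^2=6T$, by the Cauchy–Schwarz inequality. If link $T$ is light for $p$, then $\phi=(1,\dots,1)$ shows that $c(p)\le T+1\le2T$. In that case, $p$ is not $1$-optimal.

*Light links hide the later links.* Given $\phi_t$, the minimum of the terms involving only $\phi_t,\dots,\phi_{T-1}$ is $g_t|\phi_t|^2$ for some $g_t\ge1$. The minimizer therefore obeys

$$\phi_t=\frac{Kp_{x_t}}{Kp_{x_t}+g_t}\,\phi_{t-1}\qquad(1\le t<T),$$

and each light link reduces $\phi_t$ by a factor of at least two.

Let $L=\lceil\log_2(8m^6Q/\delta)\rceil$. If $n<T$ and at least $L$ of the first $n$ links are light, then $|\phi_t|\le2^{-L}$ for $t\ge n$. By (2.7), setting these entries to zero costs at most $\Gamma T4^{-L}\le\zeta^2$. Consequently, the minimizer $\tilde\phi$ under the extra constraints $\tilde\phi_t=0$ for $t\ge n$ gives a valid answer (2.8). This answer depends only on $p$ and $x_1,\dots,x_n$.

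*Bounding the output.* Suppose that $2Lk<T$, and answer all calls in round $j$ in this way with $n=2Lj$. The calls of round $j$ are then independent of links $2L(j-1)+1,\dots,2Lj$. For each call, fewer than $L$ of these links are light with probability at most $\binom{2L}L8^{-L}\le2^{-L}$. Hence all answers are valid except with probability $kQ2^{-L}\le1/8$.

The output is independent of $x_T$, so link $T$ is light for it with probability at least $7/8$. Replace invalid answers by exact ones, as in Theorem 7. The algorithm then fails with probability at least $3/4$ on some instance. ∎

**Remark 11.** Theorems 7 and 10 remain true if the algorithm knows the machine and only the target is unknown, at the price of a larger visible dimension and $\kappa$. Given finitely many hard channels $\mathcal N_1,\dots,\mathcal N_r$, use the channel $\frac1r\bigoplus_i\mathcal N_i$ and place the target in block $i$. This shifts $f$ by $-\ln r$ and leaves $X$ unchanged. In Theorem 7, first build the instances for precision $\delta/2$ and pass to a fine finite net. This is possible because $f$ and $X$ are continuous on the compact set of all states $\tau$ and all $W$ with $\|M\|\le18m$.

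## 5 Training machines with classical visible units

For comparison, we check that the known logarithmic rate [LCL21, Zha22] holds in our oracle model. Suppose that $\mathcal N(\tau)=\sum_v\operatorname{Tr}[M_v\tau]\,|v\rangle\langle v|$ for a measurement $(M_v)_v$. Starting from $\tau_0=I/m$, iterate

$$\tau_{t+1}\propto\exp\big(\ln\tau_t+\ln(\tilde X_t+2\delta I)\big).$$

By the Golden–Thompson inequality, each normalizing constant is at most $1+3\delta$. Since $\ln\tau_n\le0$,

$$\frac1n\sum_{t<n}\ln(X(\tau_t)+\delta I)\le\Big(\frac{\ln m}n+3\delta\Big)I.$$

Here $X(\tau)=\sum_v\rho_{vv}M_v/\operatorname{Tr}[M_v\tau]$, so (2.6) shows that $\ln(X(\tau)+\delta I)$ is operator convex in $\tau$. By (2.5), the average iterate has error at most $(\ln m)/n+3\delta$. It is this last operator convexity that fails for quantum visible units.

## 6 Extensions to Petz–Tsallis relative entropies

Fix $q\in(0,1)\cup(1,2]$, and set $r=1-q$. Minimizing the Petz–Tsallis relative entropy of [Wil25, Section 6] is equivalent to maximizing

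$$f_q(\tau):=\frac1r\ln\operatorname{Tr}[\rho^q\mathcal N(\tau)^r],$$

which is minus the Petz–Rényi relative entropy. We define the error and the oracle in terms of $f_q$.

**Theorem 12.** *Theorems 4, 7, 9, and 10 hold with $f_q$ in place of $f$. Only the bounds on $\kappa$ depend on $q$.*

*Proof.* Let $S\mapsto A(S)>0$ be operator concave and homogeneous of degree one, and let $0<|s|\le1$. Then $\operatorname{Tr}[\rho^qA(S)^s]$ is concave for $s>0$ and convex for $s<0$. Its $(1/s)$-th power is positive, is homogeneous of degree one, and has convex superlevel sets. It is therefore concave, and so is its logarithm.

Taking $A=\mathcal N$ and $s=r$ shows that $f_q$ is concave. Taking $A(S)=\mathcal N(S^{-1})^{-1}$ and $s=-r$ shows that $f_q(S^{-1})$ is convex. Monotonicity and scaling are clear. For a classical prior, $X_x>0$ still holds, since $X_x$ is the trace of $\sigma^x$ against a nonzero positive operator. Thus Lemma 1 and both upper bounds carry over.

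The lower bounds use $f$ only through Lemma 2, which is extended to $f_q$ at the end of Appendix A. ∎

## 7 Conclusion

Training the prior of a quantum Boltzmann machine takes $\tilde\Theta(m^{1/2})$ gradients for a quantum prior and $\tilde\Theta(m^{1/3})$ for a classical one, at constant error. Noncommutativity of the visible units thus makes training harder even when there are no local minima.

We have not determined the optimal dependence on $\varepsilon$, and our lower bounds do not cover infinitely precise gradients. The hard Hamiltonians are not required to be local, and it would be interesting to know what locality changes. It is also open whether $m^{1/2}$ rounds are necessary for a quantum prior when calls are made in parallel.

## Appendix A: Proof of Lemma 2

Let $\xi=\delta/(200\Gamma^5)$, $V=\operatorname{diag}(\xi,1,\dots,1)$, and $f_0=\ln(\xi^2/2\Gamma)$. Take $\rho=|0\rangle\langle0|$ and

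$$\mathcal N(\tau)=\frac{V\mathcal C(\tau)V}{2\Gamma}\ \oplus\ \operatorname{Tr}\Big[\tau\Big(I-\frac{\mathcal C^\dagger(V^2)}{2\Gamma}\Big)\Big].$$

This map preserves the trace. Since $\mathcal C^\dagger(V^2)\le\Gamma I$, the map $\mathcal N-\frac{\xi^2}{2\Gamma}\operatorname{Tr}[\cdot]I$ is completely positive. By Section 2.2, $(\mathcal N,\rho)$ is therefore an instance, with $\kappa\le2\Gamma/\xi^2$.

Write

$$\mathcal C(\tau)=\begin{pmatrix}\alpha&w^\dagger\\w&C\end{pmatrix},\qquad c^{(s)}=\alpha-w^\dagger(C+s)^{-1}w,\qquad\phi^{(s)}=\big(1,-(C+s)^{-1}w\big).$$

Then $c^{(0)}=c$ and $\phi^{(0)}=\phi$. The Schur complement formula gives $\langle0|(V\mathcal C(\tau)V+s)^{-1}|0\rangle=1/(s+\xi^2c^{(s)})$. The integral representation of the logarithm, with $s=\xi^2u$, yields

$$f(\tau)-f_0-\ln c(\tau)=\int_0^\infty h(u)\,du,\qquad h(u):=\frac1{u+c}-\frac1{u+c^{(\xi^2u)}}.\tag{A.1}$$

For a state $\tau$, we have $I\le\mathcal C(\tau)\le\Gamma I$. Hence $c\ge1$, $C\ge I$, and $1+\|w\|^2\le\Gamma^2$. With $\bar s=\min\{s,1\}$, it follows that

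$$0\le c^{(s)}-c\le\Gamma^2\bar s,\qquad\|\phi^{(s)}\|\le\Gamma,\qquad\|\phi^{(s)}-\phi\|\le\Gamma\bar s.$$

Let a dot denote differentiation in $\tau$ in the direction of a state $\omega$. Then $\dot c^{(s)}=\phi^{(s)\dagger}\mathcal C(\omega)\phi^{(s)}$, so $|\dot c|\le\Gamma^3$ and $|\dot c^{(s)}-\dot c|\le2\Gamma^3\bar s$. Consequently,

$$|h(u)|,\ |\dot h(u)|\le\frac{4\Gamma^5\min\{\xi^2u,1\}}{(1+u)^2}.\tag{A.2}$$

Now use $\min\{\xi^2u,1\}\le\xi\sqrt u$ and $\int_0^\infty\sqrt u\,(1+u)^{-2}du=\pi/2$, and maximize over $\omega$. This gives

$$|f-f_0-\ln c|\le\frac\delta{25},\qquad\Big\|X-\frac{\mathcal C^\dagger(\phi\phi^\dagger)}c\Big\|\le\frac\delta{25}.\tag{A.3}$$

Part (a) follows because $c$ is continuous on the states and $\ln3-2/25>1$.

For (b), equation (2.7) gives $\|\tilde\phi-\phi\|\le\zeta$. Moreover, $\|\phi\|^2\le c\le\Gamma$ and $\|\mathcal C^\dagger(A)\|\le\Gamma\|A\|$ for Hermitian $A$. Replacing $(\phi,c)$ by $(\tilde\phi,\tilde c)$ thus changes $\ln c$ by at most $\zeta^2$, and it changes the matrix in (A.3) by at most $3\Gamma^{3/2}\zeta+\Gamma^2\zeta^2\le\delta/2$. ∎

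*The Petz–Tsallis case.* For $0<|r|<1$, the integral representation of $x^r$ replaces (A.1) by

$$e^{r(f_q-f_0)}=c^r+\frac{\sin\pi r}\pi\int_0^\infty u^rh(u)\,du.$$

Use $\min\{\xi^2u,1\}\le(\xi^2u)^{q/2}$ in (A.2). Since $r+q/2\in(0,1)$, the integral and its derivative are $O_q(\Gamma^5\xi^q)$. Because $1\le c\le\Gamma$ and $|\dot c|\le\Gamma^3$, (A.3) holds for $f_q$ when $\xi^q$ is a sufficiently small $q$-dependent multiple of $\delta/\Gamma^9$. For $q=2$, the Schur complement formula gives $f_q=f_0+\ln c$ exactly. The rest of the proof is unchanged.

## Appendix B: Proof of Lemma 8

### B.1 Conditioning on the observed products

Let $\Pi_i$ project onto the orthogonal complement of $w_1,\dots,w_i$. We claim that

$$M=\sum_{j\le i}l_jl_j^\dagger+M_i,\qquad l_j=\chi_jw_j+g_j,\tag{B.1}$$

with the following properties.

- The vectors $l_1,\dots,l_i$ are determined by the history up to the $i$-th product.
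- Given this history, $M_i$ is distributed as $ZZ^\dagger$, for a square standard Gaussian matrix $Z$ on the range of $\Pi_i$.
- Given the history before the $i$-th product, $\chi_i^2$ has the Gamma distribution with shape $m-i+1$ and scale one, and $g_i$ is an independent standard Gaussian vector in the range of $\Pi_i$.

For the induction step, write $M_{i-1}=ZZ^\dagger$ in a basis that begins with $w_i$. Multiplying $Z$ on the right by a unitary that depends only on its first row brings it to the form

$$\begin{pmatrix}\chi_i&0\\g_i&Z'\end{pmatrix},$$

where $\chi_i$, $g_i$, and $Z'$ are independent and have the required distributions. The new product reveals $M_{i-1}w_i=\chi_il_i$, which is equivalent to $(\chi_i,g_i)$. Thus $M_i=Z'Z'^\dagger$ has the claimed distribution.

### B.2 Part (a)

Let $n=m-i\ge m/2$, and write $M_i=ZZ^\dagger$. A real standard Gaussian $n\times n$ matrix has norm at most $3\sqrt n$ except with probability $e^{-n/2}$ [DS01, Theorem II.13]. Applying this to the real and imaginary parts gives $\|Z\|^2\le18n$ with probability $1-e^{-\Omega(m)}$. The case $i=0$ is the bound on $\|M\|$.

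Let $\mathcal E$ be the span of the eigenvectors of $\tau$ with eigenvalue at least $200/m$. Its dimension is at most $m/200\le n/100$, so the unit sphere of $\Pi_i\mathcal E$ has a $\frac1{25}$-net of size at most $51^{n/50}\le e^{0.08n}$. For each net point $z$, the Chernoff bound gives $\Pr[\|Z^\dagger z\|^2\le n/2]\le e^{-0.19n}$. Since $\sqrt{1/2}-\sqrt{18}/25>1/2$, with probability $1-e^{-\Omega(m)}$ we have

$$M_i\le18m\,\Pi_i,\qquad z^\dagger M_iz\ge\frac m8\|\Pi_iz\|^2\quad\text{for all }z\in\mathcal E.$$

Set $H=\tau^{-1}+M$ and $P=18(\tau^{-1}+M-M_i+m\Pi_i)$. By (B.1), $P$ is determined by the history. On the event above, $H\le P$.

For the reverse bound, write any vector as $z=z_1+z_2$, with $z_1\in\mathcal E$ and $z_2\perp\mathcal E$. The term $\tau^{-1}$ gives $\sqrt m\|z_2\|\le15\|z\|_H$. Therefore

$$\sqrt m\|\Pi_iz_1\|\le3\|z_1\|_{M_i}\le3\big(\|z\|_H+5\sqrt m\|z_2\|\big)\le228\|z\|_H.$$

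Hence $m\Pi_i\le243^2H$, and $P\le18(1+243^2)H\le10^7H$.

### B.3 Part (b)

Define $b_0=b$, $\alpha_i=w_i^\dagger b_{i-1}/\chi_i$, and

$$b_i=b_{i-1}-\alpha_il_i=\Pi_ib_{i-1}-\alpha_ig_i,$$

so that $b_i$ lies in the range of $\Pi_i$. Given the earlier history, $g_i$ has mean zero, $\mathbb E\|g_i\|^2=m-i$, and $\mathbb E\chi_i^{-2}=1/(m-i)$. Thus $\|b_i\|^2$ is a martingale with mean $m$, and $\mathbb E|\alpha_i|^2\le m/(m-i)\le2$.

If $u$ lies in the span of $w_1,\dots,w_N$, then $b_N^\dagger u=0$ and $M_Nu=0$. It follows that

$$2\operatorname{Re}(b^\dagger u)-u^\dagger Mu=\sum_{i\le N}\Big(2\operatorname{Re}(\bar\alpha_i\,l_i^\dagger u)-|l_i^\dagger u|^2\Big)\le\sum_{i\le N}|\alpha_i|^2.$$

Markov's inequality proves (b).

### B.4 Part (c)

Apply (B.1) to the particular sequence $w_1=e_1$, $w_{i+1}=g_i/\|g_i\|$. Let $h=\lceil\sqrt m\rceil$ and $u=\sum_{i\le h}(-1)^i(h+1-i)w_i$. Then $|b^\dagger u|^2=mh^2$, $\|u\|^2\le h^3$, and

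$$u^\dagger Mu=\sum_{i\le h}\big(\chi_i+(h-i)(\chi_i-\|g_i\|)\big)^2.$$

With $n=m-i+1$, both $x=\chi_i$ and $x=\|g_i\|$ satisfy $\mathbb E(x-\sqrt n)^2\le\mathbb E(x^2-n)^2/n=1$. Hence $\mathbb E(\chi_i-\|g_i\|)^2\le4$, and

$$\mathbb E\big[\|u\|^2+u^\dagger Mu\big]\le h^3+h(2m+8h^2)\le11h^3.$$

By Markov's inequality, with probability at least $0.9$ the vector $y=u/\|u\|$ satisfies

$$\frac{|b^\dagger y|^2}{1+y^\dagger My}\ge\frac m{110h}\ge\frac{\sqrt m}{220}.\qquad∎$$
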